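# Decision Diagrams in Two Radices: Periodicity Under Arbitrary Variable Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string of length $n$ can be stored as an ordered decision diagram that reads the digits of an index $i$ and returns the $i$-th symbol. Kieffer, Flajolet and Yang showed that binary diagrams give a universal code for finite-state sources. We prove a result in the converse direction. Suppose a string has diagrams of width at most a constant $M$ in two coprime radices, each reading the digits in an *arbitrary* order. Then the string is a concatenation of $o(n)$ pieces of period at most $M^{2M}$, and a Markov source of fixed order assigns it probability $2^{-o(n)}$. This is a density form of Cobham's theorem that needs neither a fixed automaton nor a fixed reading order.

Larger widths can be treated when the orders are restricted. With an arbitrary binary order and the natural order in an odd radix, we obtain local periodicity for widths up to $\exp((\log\log n)^\gamma)$, $\gamma<3/2$. With natural orders in two multiplicatively independent radices, an array of fixed dimension and any width $M$ is periodic on each cell cut out by $M^{O(\log\log n)}$ hyperplanes.

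## 1 Introduction

Fix coprime integers $a,b\ge2$ and an integer $M\ge2$. Let $\mathcal S(a,b,M)$ be the set of finite strings $x=x_0x_1\cdots x_{n-1}$ with the following two properties.

- Some ordered decision diagram of width at most $M$ computes $x_i$ from the radix-$a$ digits of $i$.
- Some ordered decision diagram of width at most $M$ computes $x_i$ from the radix-$b$ digits of $i$.

The diagrams, and the orders in which they read the digits, may depend on $x$ in any way.

Kieffer, Flajolet and Yang [8] compress a string by encoding its binary decision diagram [3]. They obtain redundancy $O(1/\log n)$ per sample against every finite-state source. The related code of [9] allows any radix. Diagrams can also compress a string exponentially when no fixed finite-state source comes close, but this depends on the radix and the variable order. Our aim is to find out how much of this extra power survives a change of radix.

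Theorem 1 shows that at constant width only finite-state structure survives, apart from $o(n)$ break points, however the two orders are chosen. Theorem 2 reaches diagrams of size polynomial in the number of variables, provided the binary diagram is paired with a naturally ordered diagram of odd radix. It gives a superpolynomial lower bound, under every binary variable order, for each automatic sequence of odd radix that avoids high powers. Theorem 3 treats arrays of any width under natural orders, with no exceptional positions.

The closest earlier result is Cobham's theorem [5]: a sequence generated by finite automata in two multiplicatively independent radices is ultimately periodic. Semenov [15] extended it to arrays. Exceptional sets of density zero are allowed in [4] and [10], and [13] makes the proof of Krebs [12] effective for two given automata. Shallit [16] studied automata that grow with $n$, and gave lower bounds for particular sequences in a second radix.

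In all of this work the digits are read in order of significance. A bounded number of states then means a bounded number of distinct aligned blocks, a property that is lost under reordering (Example 1). I know of no earlier form of Cobham's theorem for arbitrary orders.

Theorem 1 is proved by compactness and gives no rate for its $o(n)$ term. For two arbitrary orders, the cases of polynomial size and of non-coprime radices are not settled here.

## 2 Diagrams Representing Data Strings

*Position* $s$ of an integer written in radix $r$ is the place of $r^s$. A *radix-$r$ diagram* on $k$ positions consists of:

**(a)** a linear order $\prec$ on $\{0,\dots,k-1\}$;

**(b)** layers $0,1,\dots,k$ of vertices, where layer $0$ is a single root;

**(c)** $r$ edges, labelled $0,\dots,r-1$, from each vertex of layer $j<k$ into layer $j+1$;

**(d)** a symbol attached to each vertex of layer $k$.

To evaluate the diagram at $i<r^k$, start at the root and follow the digits of $i$ in the order $\prec$. The diagram *represents* $x$ if $r^k\ge n$ and its value is $x_i$ for all $i<n$. Its *width* is the size of its largest layer. The *natural order* reads the digits in decreasing order of significance. A reduced ordered binary decision diagram (ROBDD) with $V$ vertices yields a diagram of width at most $V$ in the same order.

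At width $M$ we may take the alphabet to be $\Sigma=\{1,\dots,M\}$, and we regard strings as rational vectors. An *aligned block* of length $L$ is a substring of length $L$ that starts at a multiple of $L$. Fixing the digits at positions $\ge T$ shows that an aligned block of length $r^T$ has a diagram of no greater width, in the induced order. Logarithms are to base two.

*Example 1.* The Thue–Morse string, which records the parity of the binary digit sum, has width 2 in every binary order. It contains no cube, so one radix does not force periodicity. Next, let $n=4^h$ and let $x_i$ record the parity of $\sum_{s<h}i_si_{s+h}$, where the $i_s$ are the bits of $i$. The order $0,h,1,h+1,\dots$ gives width 4, yet the $\sqrt n$ aligned blocks of length $\sqrt n$ are all different.

*Example 2.* Finite-state structure is visible in every radix. For an $s$-state source $\mu$, let $\lambda(u)$ be the largest probability of emitting $u$ from any state. As in [8], $\mu(x)$ is at most the product of $\lambda$ over disjoint blocks of $x$, and $\sum_{|u|=L}\lambda(u)\le s$. At most $2s$ words of length $L$ have $\lambda\ge1/2$. So $x$ has at most $2s-\log\mu(x)$ distinct aligned blocks of each length.

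*Notation.* For a set $S$ of positions, $D(S)$ is the set of nonnegative integers whose nonzero digits all lie in $S$. The complement of $S$ is $S^c$.

**Lemma 1.** *Let a diagram of width at most $M$ represent a string $x$ of length $r^k$, and let $S$ be an initial segment of its order. Then the matrix $(x_{\alpha+\beta})$, with $\alpha\in D(S)$ and $\beta\in D(S^c)$, has at most $M$ distinct rows.*

*Proof.* Row $\alpha$ is determined by the vertex reached after the digits in $S$ are read. ∎

*Definition.* Two positions $\ge\ell$ lie in the same *$\ell$-gap* if no position $<\ell$ comes between them in $\prec$. There are at most $\ell+1$ such gaps. Let $S$ be a subset of one $\ell$-gap. Fix the digits at all positions $\ge\ell$ outside $S$, and let the digits in $S$ vary. The resulting $r^{|S|}$ aligned blocks of length $r^\ell$ form an *$S$-family*.

The next count is of a kind familiar from lower bounds for oblivious branching programs [2]. Its bounds do not depend on $\ell$.

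**Lemma 2.** *For a diagram of width at most $M$, an $S$-family contains at most $M^M$ distinct blocks, and these span a space of dimension at most $M^2$.*

*Proof.* The gap containing $S$ is read in a run of consecutive layers. Its digits determine a map $g$ from the first of these layers to the last. Let $u$ be the offset within a block. The vertex $q(u)$ at which the run is entered depends only on $u$. So does the symbol $F(q',u)$ obtained on leaving the run at a given vertex $q'$. The entry at offset $u$ is therefore
$$\sum_{q,q'}\mathbf 1[g(q)=q']\;\mathbf 1[q(u)=q]\,F(q',u).$$
Only $g$ varies within the family. ∎

## 3 Limiting Method

We pass to a stationary limit and use the two radices in different ways. The radix-$b$ diagram shows that the data carry only bounded information about where the radix-$a$ blocks begin. If the radix-$a$ order has only one infinite gap at each level, this bounds the total entropy. Otherwise we may slide the data against the radix-$a$ blocks, and carries across a cut of the order force periodicity. We start with this last step. Digits in Lemma 3 are in radix $a$.

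**Lemma 3.** *Let $y\in\Sigma^{\mathbb Z}$ be a sequence in which every substring occurs infinitely often. Let $S\subset\mathbb N$ be infinite with infinite complement. Suppose that for every $\theta\in\mathbb Z$ the matrix*
$$(y_{\theta+\alpha+\beta}),\qquad\alpha\in D(S),\ \beta\in D(S^c),$$
*has rank at most $M$. Then for some $\theta$ and $v$ the sequence $(y_{\theta+ia^v})_{i\ge0}$ is periodic.*

*Proof.* Let $\rho\ge1$ be the largest rank of these matrices. Choose $\alpha_1,\dots,\alpha_\rho\in D(S)$ and $\beta_1,\dots,\beta_\rho\in D(S^c)$ such that
$$K(\theta)=(y_{\theta+\alpha_i+\beta_j})_{i,j\le\rho}$$
is invertible for some $\theta$. The set $G$ of all such $\theta$ is infinite. Choose $m$ with $a^m$ larger than every $\alpha_i$ and $\beta_j$. Let $\mathcal A$ and $\mathcal B$ be the sets of multiples of $a^m$ in $D(S)$ and $D(S^c)$, respectively.

Let $\alpha=\alpha^+-\alpha^-$ with $\alpha^\pm\in\mathcal A$, and let $\beta\in\mathcal B$. In the matrix belonging to $\theta-\alpha^-$, take the rows $\alpha^-+\alpha_i$ and $\alpha^++\alpha_i$, and the columns $\beta_j$ and $\beta+\beta_j$. They form
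$$\begin{pmatrix}K(\theta)&K(\theta+\beta)\\K(\theta+\alpha)&K(\theta+\alpha+\beta)\end{pmatrix},$$
which has rank at most $\rho$. Hence, for $\theta\in G$, $\alpha\in\mathcal A-\mathcal A$ and $\beta\in\mathcal B$,
$$K(\theta+\alpha+\beta)=K(\theta+\alpha)\,K(\theta)^{-1}K(\theta+\beta).\tag{1}$$

Take $\theta<\theta'$ in $G$ that are congruent modulo $a^m$. Write $\theta'-\theta=\alpha+\beta$ with $\alpha\in\mathcal A$ and $\beta\in\mathcal B$. By (1), both $\theta+\alpha$ and $\theta+\beta$ lie in $G$. Exchanging $S$ with $S^c$ and transposing if necessary, we may assume $\alpha>0$.

Let $ca^u$ be the leading term of $\alpha$. Let $v$ be the least position above $u$ that is not in $S$, and put $Q=a^v\in\mathcal B$. The nonzero digits of $Q-ca^u$ lie in positions $u,\dots,v-1$, all of which belong to $S$. Thus
$$\alpha-Q=(\alpha-ca^u)-(Q-ca^u)\in\mathcal A-\mathcal A .$$

Put $\theta_i=\theta+iQ$. Suppose $\theta_i$ and $\theta_i+\alpha$ lie in $G$, as they do for $i=0$. Set $C_i=K(\theta_i)^{-1}K(\theta_{i+1})$. Applying (1) at $\theta_i$ to the pairs $(\alpha-Q,Q)$ and $(\alpha,Q)$ gives
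$$K(\theta_i+\alpha)=K(\theta_{i-1}+\alpha)\,C_i,\qquad K(\theta_{i+1}+\alpha)=K(\theta_i+\alpha)\,C_i .$$
The first identity shows that $C_i$ is invertible, so $\theta_{i+1}\in G$. The second then gives $\theta_{i+1}+\alpha\in G$. Both identities therefore hold for all $i\ge0$.

Comparing the first identity at $i+1$ with the second at $i$ gives $C_{i+1}=C_i$. So $K(\theta_i)=K(\theta)C_0^{\,i}$. Since $K$ takes finitely many values, $C_0$ has finite order. The upper left entry of $K(\theta_i)$ is the required periodic sequence. ∎

*Definitions.* Let $\mathbb Z_a$ denote the $a$-adic integers. For $\omega\in\mathbb Z_a$, the interval $[i,i+a^T)$ is *$\omega$-aligned* if $\omega+i\equiv0\pmod{a^T}$.

Fix linear orders $\prec$ and $\prec'$ on $\mathbb N$. Call $(x,\omega)\in\Sigma^{\mathbb Z}\times\mathbb Z_a$ *admissible* if the restriction of $x$ to every $\omega$-aligned interval has a radix-$a$ diagram of width at most $M$ in the order induced by $\prec$. Define admissibility of $(x,\omega')\in\Sigma^{\mathbb Z}\times\mathbb Z_b$ in the same way, using $b$ and $\prec'$.

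Let $\Omega$ be the set of triples $(x,\omega,\omega')$ for which both pairs are admissible. It is compact and invariant under
$$\tau(x,\omega,\omega')=\big((x_{i+1})_i,\ \omega+1,\ \omega'+1\big).$$

For the rest of this section, $(X,\omega,\omega')$ has an ergodic $\tau$-invariant law on $\Omega$. By the ergodic theorem we can fix a point $\xi=(x,\omega_0,\omega_0')\in\Omega$ that is generic in both directions. If $U$ is uniform on an interval containing $0$, then $\tau^U\xi$ converges in law to $(X,\omega,\omega')$ as the length of the interval grows.

Let $r$ be $a$ or $b$. Let $J$ be the interval of length $r^T$ that contains $0$ and is aligned for $\omega_0$ or $\omega_0'$, respectively. Let $U$ be uniform on $J$, and put $W=(x_{U-R},\dots,x_{U+R})$. Let $S\subset[\ell,T)$ lie in one $\ell$-gap of the radix-$r$ order, and let $Z$ list the digits of $U-\min J$ outside $S$.

The variable $Z$ determines the offset of $U$ in its aligned block of length $r^\ell$. The window $W$ leaves this block with probability at most $2Rr^{-\ell}$. Lemma 2 therefore gives
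$$H(W\mid Z)\le M\log M+2R(2R+1)\,r^{-\ell}\log M.\tag{2}$$

The next lemma uses the distribution of powers of one radix modulo powers of the other, an idea that also underlies Host's theorem [6].

**Lemma 4.** *The mutual information $I(X;\omega)$ is at most $M\log M$.*

*Proof.* Fix $R,m,\ell$ and take $r=b$. Choose $S$ with $|S|\ge(T-\ell)/(\ell+1)$. Let $\Phi=(\omega_0+U)\bmod a^m$. Given $Z$, the variable $\Phi$ is a constant plus $\sum_{s\in S}d_sb^s$, where the digits $d_s$ are independent and uniform.

Each $b^s$ is a unit modulo $a^m$. So for every nontrivial character $\chi$ of the additive group $\mathbb Z/a^m$, the number $|E\,\chi(d_sb^s)|$ is bounded away from 1, uniformly in $s$. The conditional law of $\Phi$ thus tends to the uniform law as $T\to\infty$, and $I(Z;\Phi)\to0$. Also
$$I(W;\Phi)\le I(Z;\Phi)+H(W\mid Z).$$
Apply (2), let $T\to\infty$, and then let $\ell\to\infty$. This gives
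$$I(X_{-R},\dots,X_R;\ \omega\bmod a^m)\le M\log M.$$
The supremum of the left side over $R$ and $m$ is $I(X;\omega)$. ∎

**Lemma 5.** *Almost surely $X$ is periodic, with period at most $M^{2M}$.*

*Proof.* We first prove periodicity, in two cases.

*Case 1: for every $\ell$, only one $\ell$-gap of $\prec$ is infinite.* Given $\ell$, choose $m\ge\ell$ such that all positions $\ge m$ lie in that gap. Apply (2) with $r=a$ and $S=[m,T)$, so that $Z$ is $(\omega_0+U)\bmod a^m$. Let $T\to\infty$, add the bound of Lemma 4, and let $\ell\to\infty$. We obtain
$$H(X_{-R},\dots,X_R)\le2M\log M\qquad\text{for all }R.$$
For every $R$, some word on $[-R,R]$ therefore has probability at least $M^{-2M}$. By compactness the law of $X$ has an atom. All shifts of this atom have the same mass, so the atom is periodic. By ergodicity $X$ is almost surely one of its shifts.

*Case 2: for some $\ell$, two $\ell$-gaps are infinite.* Then $\prec$ has an infinite initial segment $S_1$ with infinite complement.

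The law of $\omega$ is Haar measure. By Lemma 4, the law of $(X,\omega)$ is absolutely continuous with respect to the product of its marginals. For each $g\in\mathbb Z_a$, the law of $(X,\omega+g)$ is ergodic and is absolutely continuous with respect to the same product. Distinct ergodic laws are mutually singular, so only countably many distinct laws arise in this way.

The $g$ that leave the law unchanged thus form a closed subgroup of countable index. Such a subgroup is open, so it contains $a^j\mathbb Z_a$ for some $j$. In particular, almost surely,
$$(X,\omega+a^jg)\text{ is admissible for every integer }g.\tag{3}$$

Fix $c\in[0,a^j)$, condition on $\omega\equiv c\pmod{a^j}$, and put $Y_i=X_{a^ji}$. This stationary process has two properties.

**Property 1:** *For each $v\ge0$, the shift by $a^v$ is ergodic for $Y$.* Indeed, $\tau^{a^{j+v}}$ is the first return map to the event $\omega\equiv c\pmod{a^{j+v}}$, so it is ergodic on that event. By invariance under $a^j\mathbb Z_a$, conditioning on that event gives $X$ the same law as conditioning on $\omega\equiv c\pmod{a^j}$.

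**Property 2:** *Almost surely $Y$ satisfies the hypotheses of Lemma 3, with $S=\{s\ge0:s+j\in S_1\}$.* Recurrence follows from stationarity. Given $\theta$ and $T$, choose an integer $g$ with
$$\omega+a^jg+a^j\theta\equiv c\pmod{a^{j+T}}.$$
For $\alpha\in D(S)$ and $\beta\in D(S^c)$ below $a^T$, the indices $a^j(\theta+\alpha+\beta)$ lie in one $(\omega+a^jg)$-aligned interval, at offsets $c+a^j\alpha+a^j\beta$. Now (3) and Lemma 1 bound the rank by $M$.

By Lemma 3, almost surely there are $\theta,v$ and $q\ge1$ with $Y_{\theta+ia^v}=Y_{\theta+(i+q)a^v}$ for all $i\ge0$. Some fixed triple $(\theta,v,q)$ works with positive probability. Property 1 and the ergodic theorem then give $\Pr[Y_0\ne Y_{qa^v}]=0$. So $Y$ is periodic. This holds for every $c$, and hence $X$ is periodic.

*The period.* Let $p$ be the least period, and let $p_a$ be its largest divisor coprime to $a$. Choose $\ell$ with $a^\ell\ge p$. Substrings of length $a^\ell$ are different whenever their starting points differ modulo $p$.

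Take a set $S$ of $p_a$ positions in one $\ell$-gap. The subset sums of $p_a$ units cover $\mathbb Z/p_a$, because each new unit enlarges any nonempty proper set of sums. So an $S$-family contains at least $p_a$ distinct blocks, and Lemma 2 gives $p_a\le M^M$. Likewise $p_b\le M^M$. Since $a$ and $b$ are coprime, $p$ divides $p_ap_b$. ∎

## 4 Performance Bound

Put $P=M^{2M}$. Call an index $i\ge2P$ of a string $x$ *good* if $x_{i-2P}\cdots x_i$ has a period at most $P$. Call every other index *bad*.

**Lemma 6.** *If $i$ is good and $x_{i-2P}\cdots x_{i-1}$ has a period $p\le P$, then $x_i=x_{i-p}$.*

*Proof.* Let $p'\le P$ be a period of the longer string. Then $x_i=x_{i-p'}=x_{i-p'-p}=x_{i-p}$. ∎

We can now prove the main theorem.

**Theorem 1.** *Let $a,b\ge2$ be coprime, let $M\ge2$, and put $P=M^{2M}$. There is a sequence $\epsilon_n\to0$, depending only on $a,b,M$, with the following property. If a string $x$ of length $n$ has diagrams of width at most $M$ in radices $a$ and $b$, in any two orders, then:*

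**(i)** *$x$ has at most $\epsilon_nn$ bad indices;*

**(ii)** *$x$ is a concatenation of at most $\epsilon_nn$ strings, each having a period at most $P$;*

**(iii)** *some Markov source $\mu$ of order $2P$ satisfies $-\log\mu(x)\le\epsilon_nn$.*

*Proof.* Suppose (i) fails. Then for some $\epsilon>0$ there are strings in $\mathcal S(a,b,M)$, of lengths $n\to\infty$, with at least $\epsilon n$ bad indices. Pass to a subsequence along which the relative order of any two positions is eventually constant in each radix. This defines orders $\prec$ and $\prec'$ on $\mathbb N$, and so a space $\Omega$.

Extend each string arbitrarily to $\mathbb Z$, and let $U$ be uniform on $[0,n)$. Along a further subsequence, the laws of $((x_{U+i})_i,U,U)$ converge to a $\tau$-invariant law on $\Sigma^{\mathbb Z}\times\mathbb Z_a\times\mathbb Z_b$.

The admissibility requirement for any one interval defines a closed and open set, whose probability tends to 1. So the limit law is carried by $\Omega$. By ergodic decomposition and Lemma 5, the limit sequence almost surely has a period at most $P$. But with probability at least $\epsilon$ its restriction to $[-2P,0]$ has no such period. This contradiction proves (i).

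Let $E=o(n)$ be the number of bad indices. By Lemma 6, a period at most $P$ persists along each run of consecutive good indices. These runs and the single bad indices divide $x$ into at most $2E+1$ pieces. This proves (ii), after enlarging $\epsilon_n$.

For (iii), predict $x_i$ from the preceding $2P$ symbols, starting from an arbitrary initial context. If their least period $p$ is at most $P$, predict $x_{i-p}$. Otherwise predict the symbol 1. By Lemma 6 the prediction is right at every good index.

Give the predicted symbol probability $1-\eta$ and divide $\eta$ equally among the other symbols, where $\eta=E/n$. For large $n$,
$$-\log\mu(x)\le E\log\frac M\eta+n\log\frac1{1-\eta}=o(n).\qquad∎$$

**Corollary 1.** *Let $a,b$ be coprime. Suppose every substring of an infinite sequence recurs with bounded gaps, and infinitely many prefixes lie in $\mathcal S(a,b,M)$. Then the sequence is periodic.*

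*Proof.* A bad index $i\ge2P$ would give bad indices of positive lower density. So there is none, and Lemma 6 applies. ∎

The number of pieces in Theorem 1 cannot be bounded in terms of $M$ alone; see Example 3.

## 5 Diagrams of Polynomial Size

Now let the binary order be arbitrary and the other order natural. We use the dimension bound of Lemma 2 in place of entropy.

Write $e(u)=\exp(2\pi iu)$, and let $\|u\|$ be the distance from $u$ to $\mathbb Z$. We need Korobov's estimate [11]. For each odd prime $p$ there are $C_0,c_0>0$ such that, whenever $p\nmid h$, $K\ge2$ and $p^\alpha\ge K^2$,
$$\Big|\sum_{s<K}e(h2^s/p^\alpha)\Big|\le C_0K\exp\!\big(-c_0(\log K)^3/\alpha^2\big).\tag{4}$$

**Lemma 7.** *Fix an odd prime $p$ and constants $C_1$ and $\gamma<3/2$. Let $K$ be sufficiently large, let $1\le t,\ell\le C_1(\log K)^\gamma$, and let $S\subset[0,K)$ satisfy $|S|\ge K/(2\ell)$. Then a uniform element of the binary set $D(S)$ lies in any given class modulo $p^t$ with probability at most $(K^3+1)/p^t$.*

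*Proof.* By Fourier inversion the probability is at most
$$p^{-t}\sum_{h\bmod p^t}\ \prod_{s\in S}|\cos(\pi h2^s/p^t)|.$$
At most $K^3$ of the fractions $h/p^t$ have reduced denominator at most $K^3$. Fix any other $h$, and put $N=24\ell$. For $0<|j|<N$ the reduced denominator of $jh/p^t$ is at least $K^2$. Since $3-2\gamma>0$, (4) gives
$$\Big|\sum_{s<K}e(jh2^s/p^t)\Big|\le K/N^2 .$$

The Fejér kernel $\sum_{|j|<N}(1-|j|/N)e(ju)$ is nonnegative, and it is at least $N/3$ when $\|u\|\le1/(2N)$. Its sum over the points $u=h2^s/p^t$, $s<K$, is at most $2K$. So at most $6K/N=K/(4\ell)$ of these points satisfy $\|u\|\le1/(2N)$.

At least $K/(4\ell)$ factors of the product are therefore at most $\exp(-N^{-2})$. For large $K$ the product is at most $p^{-t}$. ∎

The next proof uses the sampling argument of Karger, Klein and Tarjan [7].

**Lemma 8.** *Let $u_{h,j}$, for $1\le h\le N$ and $0\le j<T$, be vectors such that:*

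- *for each $h$, the $T$ vectors $u_{h,j}$ are linearly independent;*
- *for each $j$, the vectors $u_{h,j}$ span at most $M^2$ dimensions;*
- *the pairs $(h,j)$ fall into at most $B$ classes, each containing at most one pair for each $j$, and the vectors of each class span at most $2M$ dimensions.*

*Then $N\le8M^3B/T$.*

*Proof.* Select each $j$ independently with probability $1/(2M^2)$. Let $V$ be the span of all vectors whose $j$ is selected. Then $E\dim V\le T/2$. For each $h$, at least $T-\dim V$ vectors lie outside $V$. So the expected number of vectors outside $V$ is at least $NT/2$.

Scan one class in a fixed order. Call a vector *fresh* if it is not in the span of the earlier selected vectors of that class. Whether a vector is fresh is independent of whether it is selected, and at most $2M$ vectors are both. So the expected number of fresh vectors in the class is at most $4M^3$. Every vector outside $V$ is fresh. Hence $NT/2\le4M^3B$. ∎

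**Theorem 2.** *For each odd $b\ge3$ there is $c>0$ with the following property. Fix $1<\gamma<3/2$, let $n$ be sufficiently large, and put $k=\lfloor\log n\rfloor$. Suppose a string $x$ of length $n$ has a binary diagram in any order and a radix-$b$ diagram in the natural order, both of width at most $M$. If the integer $L$ satisfies*
$$(Mk)^{1/c}\le L\le\exp((\log k)^\gamma),$$
*then all but at most $L^{-c}n$ of the substrings of length $L$, counted by starting point, have a period at most $L^{1-c}$.*

*Proof.* Let $p$ be a prime factor of $b$. Put $\sigma=\log p/\log b$ and $c=\sigma/16$. Choose $B=b^t$, $A=2^\ell$ and $T$ so that
$$L^{1+\sigma/4}\le B<bL^{1+\sigma/4},\qquad B/2<A\le B,\qquad T=\lceil B^{1-\sigma/2}\rceil .$$

Put $K=\lfloor k/2\rfloor$. Some $\ell$-gap of the binary order contains a set $S\subset[\ell,K)$ with $|S|\ge K/(2\ell)$. After fewer than $2^K\le\sqrt n$ final symbols are discarded, the aligned blocks of length $A$ are partitioned into $S$-families.

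Call such a block *independent* if its substrings of length $A-T$ at offsets $0,\dots,T-1$ are linearly independent. Take independent blocks from one family whose starting points $i_1,\dots,i_N$ are distinct modulo $B$. Let $u_{h,j}$ be the substring of length $A-T$ starting at $i_h+j$.

For fixed $j$ these vectors span at most $M^2$ dimensions, by Lemma 2. Classify them by $(i_h+j)\bmod B$. Each lies within two consecutive aligned blocks of length $B$ of the string computed by the radix-$b$ diagram. By Lemma 1 there are at most $M$ distinct such blocks. So each class spans at most $2M$ dimensions, and Lemma 8 gives $N\le8M^3B^{\sigma/2}$.

Since $p^t=B^\sigma$ divides $B$, Lemma 7 now shows that the proportion of independent blocks is $O(M^3k^3B^{-\sigma/2})$.

In any other block, a linear dependence gives a recurrence whose extreme coefficients are nonzero. It holds on a stretch containing the offsets $[T,A-T)$. Its order $d$ is less than $T$, and is positive because the symbols are nonzero.

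The string $x$ has at most $bTM^2$ distinct substrings of length $d$. To see this, take a power of $b$ in $[T,bT)$ and specify two aligned blocks of that length and an offset. So some substring of length $d$ repeats in the stretch at a distance
$$q\le bTM^2=O(L^{1-\sigma/8}).$$
Running the recurrence forwards and backwards shows that the whole stretch has period $q$. For large $n$ we have $q\le L^{1-c}$.

The proportion of substrings of length $L$ that lie in no such stretch is
$$O\big(M^3k^3B^{-\sigma/2}+(L+T)/B+n^{-1/2}\big)=O(L^{-\sigma/4}).$$
This is at most $L^{-c}$ for large $n$. ∎

**Corollary 2.** *Let $b\ge3$ be odd and $\gamma<3/2$. Suppose a sequence is generated by a finite automaton in radix $b$, and for some $m$ it contains no $m$-th power of a nonempty word. Then for large $k$, its prefix of length $2^k$ needs an ROBDD with at least $\exp((\log k)^\gamma)$ vertices under every variable order.*

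*Proof.* The automaton supplies natural-order diagrams of constant width. If the ROBDD were smaller, apply Theorem 2 with $\max(1,\gamma)<\gamma'<3/2$ and $L=\lfloor\exp((\log k)^{\gamma'})\rfloor$. It produces an $m$-th power. ∎

One such sequence is the ternary digit sum modulo 3, which is overlap-free [1].

## 6 Diagrams Representing Data Arrays

In this section both orders are natural. The radices $a,b$ need only be multiplicatively independent, meaning that $\log a/\log b$ is irrational.

An *array of side $n$* is a function $x$ on $\mathbb Z^d$ that equals a blank symbol outside $[0,n)^d$. Its *$L$-blocks* are its patterns on the cubes $Lq+[0,L)^d$, $q\in\mathbb Z^d$. It has *block width* at most $M$ in radix $a$ if it has at most $M$ distinct $L$-blocks for each power $L$ of $a$. Apart from blank padding, these blocks are the vertices of the diagram that reads the digits of all $d$ coordinates together.

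Let $x$ have block width at most $M$ in both radices, and let $n\ge16$. Distances are in the maximum norm, and constants depend only on $a,b,d$. A quantity is *small* if it is at most $M^{O(1)}$. There are *few* objects if there are at most $M^{O(\log\log n)}$ of them. Put $\rho=M^C$ for a sufficiently large integer constant $C$, and put $R=(2d+2)\rho$.

**Lemma 9.** *Let $E\subset\mathbb Z^d$ have diameter at most $n+2R$, with distinct points more than $\rho$ apart. Suppose membership of $p$ in $E$ depends only on the pattern of $x$ within distance $R+\rho$ of $p$. Then $E$ has few points.*

*Proof.* Let $A$ and $B$ be the largest powers of $a$ and $b$ not exceeding a number $z$. By independence, $v(a)/\log a\ne v(b)/\log b$ for the valuation $v$ at some prime. So $|v(A)-v(B)|$ grows linearly in $\log z$. Hence there is a constant $\delta>0$ with $\operatorname{lcm}(A,B)>z^{1+2\delta}$ for all large $z$.

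For $z\ge\rho$, each $A$-block or $B$-block of the indicator of $E$ is determined by $O(1)$ blocks of $x$ of the same size. So there are at most $W$ blocks of either kind, where $W$ is small and does not depend on $C$. Take $C$ large enough that $\rho^\delta\ge4W^2$.

Put $\rho_j=\rho^{(1+\delta)^j}$. A *$j$-cluster* is a connected component of $E$ when points at distance at most $\rho_j$ are joined. Its *leader* is its lexicographically least point.

Take $z=\rho_j$. A leader is the least point of $E$ in its $A$-block and in its $B$-block. So leaders have at most $W$ residues modulo $A$ and at most $W$ residues modulo $B$. A set of diameter at most $\rho_j^{1+2\delta}$ therefore contains at most $W^2$ leaders.

Suppose all $j$-clusters have diameter at most $\rho_{j+1}$, as is true for $j=0$. If a $(j+1)$-cluster contained more than $W^2$ of them, some $W^2+1$ would form a connected union of diameter at most
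$$4W^2\rho_{j+1}\le\rho_j^{1+2\delta}.$$
This is impossible. So each $(j+1)$-cluster contains at most $W^2$ $j$-clusters, and has diameter at most $2W^2\rho_{j+1}\le\rho_{j+2}$. At some $j=O(\log\log n)$ at most one cluster remains, so $|E|\le W^{2j}$. ∎

*Definition.* The *window* at $p$ is the pattern of $x$ on $p+[-R,R]^d$. A vector $v$ is a *period* of the window if any two of its entries that are $v$ apart agree. The window and the point $p$ are *regular* if the window has $d$ linearly independent periods of norm at most $\rho$.

**Lemma 10.** *If $p$ is regular, then within distance $R-d\rho$ of $p$ the array $x$ agrees with a function $x^p$ on $\mathbb Z^d$ that is invariant under the lattice generated by these $d$ periods. If $p,p'$ are regular and at distance 1, then $x^p=x^{p'}$.*

*Proof.* Two points congruent modulo the lattice can be joined by steps along the $d$ periods, staying within $d\rho$ of the segment between them. Also, every cube of radius $d\rho$ meets every class modulo the lattice. These two facts define $x^p$.

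Let $v$ be one of the chosen periods at $p'$. For $t$ within $d\rho$ of $p$,
$$x^p(t+v)=x(t+v)=x(t)=x^p(t).$$
These $t$ represent all classes modulo the first lattice, so $x^p$ has period $v$ everywhere. Thus $x^p$ and $x^{p'}$ are both invariant under the second lattice. They agree on a cube of radius $d\rho$, so they are equal. ∎

A *cell* of a family of hyperplanes $\nu\cdot p=m$ is a maximal set of lattice points on which each $\nu\cdot p-m$ has constant sign (negative, zero or positive). The following is a finite form of Semenov's theorem. The use of local periods together with induction on sections goes back to Muchnik [14].

**Theorem 3.** *Fix $d$ and multiplicatively independent $a,b\ge2$. Let an array $x$ of side $n\ge16$ have block width at most $M\ge2$ in both radices. Then there is a family of $M^{O(\log\log n)}$ hyperplanes, with integer normals of norm $M^{O(1)}$, such that on each cell $x(p)$ depends only on $p\bmod q$. The modulus $q\le M^{O(1)}$ may depend on the cell.*

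*Proof.* Take a power $L$ of $a$ in $[2R+1,a(2R+1))$. A window is determined by an offset and $2^d$ $L$-blocks, so the number of distinct windows is small.

Fix an irregular window, and let $O$ be the set of points where it occurs. The blank window is regular, so $O$ has diameter at most $n+2R$. By Cramer's rule, some nonzero integer vector $\nu$ of small norm is orthogonal to all periods of this window of norm at most $\rho$. Two points of $O$ within distance $\rho$ differ by such a period.

Let $E$ consist of the points of $O$ that are lexicographically least among the points of $O$ within distance $\rho$. By Lemma 9, $E$ has few points. From any point of $O$, descending steps of length at most $\rho$ lead to $E$ without changing $\nu\cdot p$. So few hyperplanes $\nu\cdot p=m$ cover all irregular points.

Let $\mathcal H$ consist of these hyperplanes and their parallels $\nu\cdot p=m+j$, for integers $|j|\le\|\nu\|_1$. Take two points in a cell of $\mathcal H$ that lies on none of its hyperplanes. Rounding the segment between them gives a path of regular points with steps of norm 1. By Lemma 10, $x$ agrees on this cell with a single function $x^p$. Its lattice has index $q\le d!\rho^d$ and therefore contains $q\mathbb Z^d$.

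For points on the hyperplanes we use induction on $d$, the case $d=0$ being trivial. Consider $\nu\cdot p=m$ in $\mathcal H$, with the coordinates numbered so that $|\nu_d|$ is largest. For $p'\in\mathbb Z^{d-1}$, let $h(p')$ be the height of the hyperplane above $p'$. Put $x'(p')=x(p',h(p'))$ if this height is an integer, and let $x'(p')$ be blank otherwise.

Let $L$ be a power of $a$ or $b$. For $t'\in\mathbb Z^{d-1}$, put $t=(t',\lfloor h(Lt')/L\rfloor)$. The $L$-block of $x'$ with corner $Lt'$ is determined by the $2d-1$ vertically consecutive $L$-blocks of $x$ centred at index $t$, together with the integer $m-L\nu\cdot t$. This integer is congruent to $m$ modulo $L$ and has absolute value less than $|\nu_d|L$. So $x'$ has block width at most $2|\nu_d|M^{2d-1}$, which is small.

Apply the induction hypothesis to each such $x'$. Lift the resulting hyperplanes along the omitted coordinate and add them to $\mathcal H$. There are still few hyperplanes. Every new cell either lies in a cell already treated, or projects into a cell for some $x'$. ∎

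*Example 3.* The factor $\log\log n$ is necessary, even for $d=1$. Fix $m\ge2$ and let $J$ be large. Start with $E_0=\{0\}$ and $N_0=m^J$. Let $A_j$ and $B_j$ be the least powers of $a$ and $b$ that are at least $N_j$, and set
$$E_{j+1}=E_j+A_jB_j\{0,\dots,m-1\},\qquad N_{j+1}=mA_jB_j .$$
Let $x$ be the indicator string of $E_J$, of length $n=N_J$. Since $N_{j+1}\le abN_j^3$, we have $\log\log n=O(J)$.

Let $L$ be a power of $a$. Let $j$ be least with $A_j\ge L$, or let $j=J$ if there is no such $j<J$. The set $E_J$ is a union of translates of $E_j$ by multiples of $L$, occupying disjoint sets of $L$-blocks. The set $E_j$ meets at most $m$ blocks. For $j=0$ this is clear, and otherwise each of its $m$ copies of $E_{j-1}$ lies in one block. Counting also the zero, blank and boundary blocks, the block width is at most $m+3$. The same holds in radix $b$.

The string has $m^J$ ones, at mutual distance at least $m^J$. A piece with period less than $m^J$ contains at most one of them. So $m^{\Omega(\log\log n)}$ such pieces are needed.
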